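# Limits of Diminishing Smoothing for AUC Maximization with Tied Biomarker Values

Claude

*Autonomous unpublished manuscript*

**Abstract:** The empirical area under the receiver operating characteristic curve (AUC) is often maximized over linear biomarker combinations by smoothing it with a small bandwidth $\sigma$. Chen and Huang proposed doing so under a norm constraint, and stated that $\sigma=o(n^{-1/2})$ makes the smoothing asymptotically negligible. We establish two sharp limits to this approach when biomarker values can be tied. First, with one binary and one continuous biomarker satisfying all their assumptions, the estimator can be inconsistent for all small bandwidths simultaneously. For a kernel distribution function $K$ with $K(0)<1$, the worst-case asymptotic inflation of the misranking probability is exactly $1/\{1-K(0)\}$. Second, one-sided kernels avoid this failure, and their smoothing costs $O(\sigma^{1/d})$ in AUC for $d$ biomarkers with detection limits, bounded conditional densities and finite means. This order is attained, for both one-sided and symmetric kernels, in a censored binormal model. In that model, a vanishing bandwidth gives asymptotic equivalence to the unsmoothed estimator if and only if $\sigma=o(n^{-d/2})$. We also examine the concave-convex algorithm in both examples.

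*Key words and phrases:* bandwidth, concave-convex procedure, inconsistency, limit of detection, lower bound

## 1. Introduction

Diagnostic panels often contain biomarkers on which many subjects have the same value. A mutation is present or absent, and an assay reports one value for every concentration below its detection limit. Such a panel may be combined by maximizing the empirical AUC (Pepe et al., 2006), an estimator whose theory goes back to Han (1987) and Sherman (1993). That theory accommodates ties, since it requires only one continuous biomarker.

For computation, the indicator in the empirical AUC is usually replaced by a kernel, as Horowitz (1992) did for the maximum score estimator; see Ma and Huang (2007) and Fong et al. (2016). Many such methods fix the coefficient of an anchor biomarker. Chen and Huang (in press) dispensed with the anchor by optimizing over the whole unit sphere, and with bandwidth selection by letting $\sigma$ decrease to zero. Their Theorem 1 states that, under conditions adapted from Sherman (1993), any $\sigma=o(n^{-1/2})$ reproduces the empirical AUC maximizer up to $o_p(n^{-1/2})$.

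The whole sphere, however, includes combinations dominated by a biomarker with ties. The other coefficients then decide the order of the tied pairs, however small these coefficients are, and smoothing is not a small perturbation. Results on surrogate consistency over unrestricted scores (Gao and Zhou, 2015) do not address this issue. Work on combinations under detection limits has used likelihood or predictive inference (Perkins et al., 2011; Coolen-Maturi, 2017). We know of no sharp bounds on what smoothing costs in this situation.

In this article, we provide two. The first shows that Theorem 1 of Chen and Huang fails as stated, and that no faster decay of the bandwidth repairs it. Under their assumptions, a symmetric kernel can inflate the misranking probability by any factor below two, and asymptotically by no factor above two. The second concerns $d$ biomarkers with detection limits, a setting outside their assumptions. Under density and moment bounds, the worst-case smoothing loss of a one-sided kernel has exact order $\sigma^{1/d}$. The lower bound also holds for symmetric kernels, and it arises in a binormal model where the unsmoothed estimator loses only $O_p(n^{-1})$.

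Several ideas behind these results are known. Added noise can improve a suboptimal detector (Kay, 2000), and clustered data can make a surrogate reverse a ranking (Rudin and Wang, 2018). The easy half of our factor of two is the usual comparison between a randomized classifier and its majority vote (Germain et al., 2015). Linear rules need rapidly decreasing weights to mimic lexicographic ones (Martignon and Hoffrage, 2002). Our contributions are the matching constructions and the exact rate.

Section 2 states the bounds, and Section 3 treats the algorithm. Section 4 contains a discussion. The Appendix lists the assumptions and gives all proofs.

## 2. Sharp Bounds for Point Estimation

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of a disease indicator $Y$ and a biomarker vector $X\in\mathbb R^d$. The dimension $d\ge2$ is fixed, and $\rho=\Pr(Y=1)\in(0,1)$. Write $D=X^+-X^-$ for the difference between an independent case and control, and $\mathbb P_n$ for the average over the $N_1N_0$ observed case-control differences. Define
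$$A(b)=\Pr(b^TD>0),\qquad A^*=\sup_bA(b),$$
and let $\widehat\beta$ be any maximizer of $\mathbb P_nI(b^TD>0)$ subject to $\|b\|=1$.

A *kernel* $K$ is the continuous distribution function of a variable $V$ with $\mathrm E|V|<\infty$, independent of everything else. It is *symmetric* if $K(t)+K(-t)=1$, and *one-sided* if $K(0)=0$. Chen and Huang use the triangular kernel, which has density $k(t)=(1-|t|)_+$. For a fixed $w>1$, let $\widetilde\xi_\sigma$ be any global maximizer of
$$L_\sigma(b)=\mathbb P_nK(b^TD/\sigma)-w(\|b\|-1)^2. \tag{2.1}$$
Their estimator is $\widetilde\beta_\sigma=\widetilde\xi_\sigma/\|\widetilde\xi_\sigma\|$. We write $A_\sigma(b)=\Pr(b^TD>\sigma V)$ for the smoothed population AUC.

### 2.1 Inconsistency with a Binary Biomarker

Assumptions 1–3 in the Appendix are those of Chen and Huang. They require a unique optimum, one continuous biomarker, and smoothness and curvature at the optimum.

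**Theorem 1.** *Let $\kappa=K(0)<1$.*

*(a) For every distribution and every positive, possibly data-dependent, $\sigma=o_p(1)$,*
$$1-A(\widetilde\beta_\sigma)\le\frac{1-A^*}{1-\kappa}+o_p(1).$$

*(b) Suppose that $\kappa>0$. Let $\eta>0$, $1/2<a<1$, and*
$$\max\Big\{1-a,\ \frac{a-\kappa}{1-\kappa}\Big\}<q<a.$$
*For any prevalence, there is a distribution of a binary $X_1$ and a continuous $X_2$ that satisfies Assumptions 1–3 and has the following properties. The function $A$ has only one local maximizer $\beta_0$ on the unit circle, with $|A(\beta_0)-a|<\eta$ and $\beta_{0,2}>1/2$, and $\widehat\beta\to\beta_0$ in probability. Yet there are constants $\bar\sigma,C>0$ such that, with probability tending to one,*
$$-C\sigma<\widetilde\beta_{\sigma,2}<0\quad\text{and}\quad A(\widetilde\beta_\sigma)<q+\eta\qquad\text{for all }\sigma\in(0,\bar\sigma]. \tag{2.2}$$

Part (b) shows that the factor in part (a) is sharp at every AUC level $a\in[1/(2-\kappa),1)$. The other restriction, $q>1-a$, reflects that a combination without ties has $A(b)=1-A(-b)\ge1-A^*$. With a symmetric kernel, optimal AUCs near $0.90$, $0.75$ and $2/3$ can be reduced to values near $0.80$, $0.50$ and $1/3$, respectively.

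Because (2.2) is simultaneous in $\sigma$, it also covers the limit $\sigma\downarrow0$ for a fixed sample. The estimator shrinks the second coefficient along with $\sigma$. Among pairs tied on $X_1$, the effective bandwidth $\sigma/|b_2|$ therefore never vanishes. Narrowly misranked pairs keep a credit of about $\kappa$, which is enough to favor the wrong sign.

The step that fails in Chen and Huang is their (A.5), the uniform convergence of the smoothed objective over the sphere. Since $|A_\sigma(b)-A(b)|\le\Pr(|b^TD|\le\sigma|V|)$, Dini's theorem gives uniform convergence on any compact set throughout which $\Pr(b^TD=0)=0$. The step is thus valid for biomarkers with a joint density, as in their simulations. It is also valid with a continuous anchor and bounded remaining coefficients. The failure comes from extending the search to the whole sphere.

### 2.2 Bandwidth Requirement under Detection Limits

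By Theorem 1(a), a one-sided kernel with vanishing bandwidth always attains $A^*$ in the limit. We now ask how small its bandwidth must be. Assumption 4 allows each biomarker one point mass, and requires bounded conditional densities elsewhere and finite means.

**Theorem 2.** *Suppose that $K$ is one-sided and Assumption 4 holds. Then there is a constant $C$ such that, uniformly in $\sigma\in(0,1]$,*
$$A^*-A(\widetilde\beta_\sigma)\le C\sigma^{1/d}+O_p(n^{-1/2}).$$

The exponent $1/d$ cannot be improved. Consider the model
$$Z_1=\Delta Y+U_1,\qquad Z_{j+1}=\phi Z_j+(1-\phi^2)^{1/2}U_{j+1},\qquad X_j=\max(Z_j,l_j). \tag{2.3}$$
Here $\Delta>0$, $0<\phi<1$, the $U_j$ are independent standard normal variables independent of $Y$, and $l_1,\dots,l_d$ are arbitrary finite detection limits. The latent biomarkers are binormal with a common covariance, and Assumption 4 holds. Let $e_j$ denote the $j$th coordinate vector.

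**Theorem 3.** *Assume (2.3), and suppose that $K(t)+K(-t)\le1$ for all $t$, as holds for symmetric and one-sided kernels. Let $\sigma=\sigma_n\to0$ be positive and deterministic.*

*(a) Both $\|\widehat\beta-e_1\|$ and $A^*-A(\widehat\beta)$ are $O_p(n^{-1})$.*

*(b) Let $\gamma_1,\dots,\gamma_d$ be the positive constants in (A.7), and let $\Gamma=(\gamma_1\cdots\gamma_d)^{1/d}$. If $n^d\sigma\to\infty$, then*
$$\frac{\|\widetilde\beta_\sigma-\widehat\beta\|}{\sigma^{1/d}}\xrightarrow{p}\frac{\Gamma}{\gamma_1},\qquad \frac{A^*-A(\widetilde\beta_\sigma)}{\sigma^{1/d}}\xrightarrow{p}(d-1)\Gamma .$$

*(c) We have $\widetilde\beta_\sigma=\widehat\beta+o_p(n^{-1/2})$ if and only if $\sigma=o(n^{-d/2})$.*

With eight biomarkers, the bandwidth $n^{-1/2}$ thus turns an error of $O_p(n^{-1})$ into one of order $n^{-1/16}$.

In model (2.3), the best ranking uses $X_1$, breaks its ties by $X_2$, and so on. Linear combinations approach this ranking without attaining it, so Assumption 1 fails, as does the continuity requirement in Assumption 2. Smoothing acts as an additional, uninformative biomarker whose coefficient is held at $\sigma$. To first order, the smoothed loss is
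$$\gamma_1\frac{b_2}{b_1}+\cdots+\gamma_{d-1}\frac{b_d}{b_{d-1}}+\gamma_d\frac{\sigma}{b_d}.$$
The $d$ ratios have product $\sigma/b_1$, which explains the exponent.

## 3. Consequences for the Computation

The preceding results concern global maximizers, whereas Algorithm 1 of Chen and Huang is a local method. For the triangular kernel, they write $K(x/\sigma)=g_\sigma(x)-f_\sigma(x)$ with convex functions satisfying
$$\big(\sigma g_\sigma'(x),\ \sigma f_\sigma'(x)\big)=\begin{cases}(\max(x/\sigma,-1),\ -1),&x<0,\\ (1,\ \min(x/\sigma,1)),&x>0.\end{cases}$$
Then $L_\sigma=G_\sigma-F_\sigma$, where
$$G_\sigma(b)=\mathbb P_ng_\sigma(b^TD)+2w\|b\|,\qquad F_\sigma(b)=\mathbb P_nf_\sigma(b^TD)+w(\|b\|^2+1).$$
The inner loop is the concave-convex procedure (Yuille and Rangarajan, 2003),
$$b^{i+1}=\arg\min_b\{F_\sigma(b)-y_i^Tb\},\qquad y_i\in\partial G_\sigma(b^i). \tag{3.1}$$
The outer loop multiplies $\sigma$ by $\alpha\in(0,1)$. We say that an inner loop is *run to convergence* if it returns an accumulation point of (3.1).

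**Proposition 1.** *Use the triangular kernel, and fix $\alpha$ and an initial bandwidth $\sigma_0\in(0,1/8]$. Start from the logistic regression slope scaled to unit length, and run every inner loop to convergence. The distribution in Theorem 1(b) can be chosen so that, with probability tending to one, the output $b$ at every bandwidth $\sigma=\sigma_0,\alpha\sigma_0,\alpha^2\sigma_0,\dots$ satisfies $-2\sigma<b_2<0$ and $A(b)<q+\eta$.*

Under (2.3), a smaller bandwidth does help, but following the maximizer is expensive.

**Proposition 2.** *Assume (2.3) with the triangular kernel. Fix $\alpha$, and let $\sigma\to0$ deterministically with $n^{1/2}\sigma\to\infty$. Start (3.1) at bandwidth $\sigma$ from $\widetilde\xi_{\sigma/\alpha}$. There is $c>0$ such that, with probability tending to one,*
$$\|b^i-\widetilde\xi_\sigma\|\ge c\sigma^{1/d}\qquad\text{for all } i\le c\,\sigma^{-(d-1)/d}.$$

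In this bandwidth range, following the maximizer at an AUC loss $r$ requires at least a constant multiple of $r^{-(d-1)}$ convex programs. This is the order of the number of points in a grid of mesh $r$ on the sphere.

## 4. Discussion

Shrinking the bandwidth does not by itself make smoothing harmless. If $0<K(0)<1$, no vanishing bandwidth is consistent throughout Assumptions 1–3. If $K(0)=0$, the optimal AUC is recovered, but under detection limits the required bandwidth can depend exponentially on the number of biomarkers.

Both constructions exploit the use of one bandwidth for all pairs. A pair-specific scale, in the spirit of Zhang et al. (2018), is a possible remedy. If $\sigma$ is replaced by $\sigma\sum_j|b_jD_j|$, then under Assumption 4 the smoothed population AUC is within $O(\sigma)$ of $A$, uniformly in $b$ and for every kernel; see Section A.3. Efficient optimization of that objective remains to be studied.

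Two restrictions should be kept in mind. Theorem 1(b) is a worst-case statement, and its example does not follow a monotone single-index model, which Chen and Huang do not assume. Proposition 2 does not determine the eventual accuracy of the algorithm once $\sigma$ falls below $n^{-1/2}$.

## Appendix

## A. Technical Proofs

The first three assumptions restate those of Chen and Huang.

**Assumption 1.** The function $A$ has a single global maximizer $\beta_0$ on the unit sphere.

**Assumption 2.** The support of $X$ lies in no proper linear subspace. Some biomarker with a nonzero coefficient in $\beta_0$ has an everywhere positive conditional density given the others.

**Assumption 3.** Let $\tau(1,x;b)=(1-\rho)\Pr\{b^T(x-X^-)>0\}$ and $\tau(0,x;b)=\rho\Pr\{b^T(X^+-x)>0\}$. In a neighborhood of $\beta_0$, $\tau$ is twice differentiable in $b$, and $\|\nabla^2\tau(y,x;b)-\nabla^2\tau(y,x;\beta_0)\|/\|b-\beta_0\|$ is bounded by an integrable function of $(y,x)$. At $\beta_0$, the gradient is square integrable and the Hessian is integrable. The matrix $H_0-2w\beta_0\beta_0^T$ is negative definite, where $H_0$ is a fixed positive multiple of $\nabla^2A(\beta_0)$.

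**Assumption 4.** We have $\mathrm E\|X\|<\infty$. There are constants $l_1,\dots,l_d$ and $B$ such that, given $Y$ and the other biomarkers, the law of $X_j$ restricted to $\mathbb R\setminus\{l_j\}$ has a density bounded by $B$.

Throughout, $c$ and $C$ are positive constants whose values may change.

### A.1 A Maximal Inequality

**Lemma 1.** *Let $\mathcal G$ be a VC-subgraph class of functions $g(D,V)$ with envelope $H$. Write $\bar g(D)=\mathrm E_Vg(D,V)$ and $m=\min(N_0,N_1)$. Conditionally on the disease statuses,*
$$\mathrm E\sup_{g\in\mathcal G}|\mathbb P_n\bar g-\mathrm Eg|\le C(\mathrm EH^2/m)^{1/2},$$
*where $C$ depends only on the VC index.*

*Proof.* For the mean of $g$ over $m$ independent copies of $(D,V)$, this bound follows from Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996). Their measurability conditions hold for the Euclidean-parameter classes used below. Jensen's inequality transfers the bound to $\bar g$. Finally, $\mathbb P_n$ is the average, over all matchings of $m$ cases with $m$ controls, of means of $m$ independent differences (Hoeffding, 1963, Section 5). Apply Jensen's inequality again. □

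Since $m/n\to\min(\rho,1-\rho)$, we obtain
$$\delta_n:=\sup_{b,t}|\mathbb P_nI(b^TD>t)-\Pr(b^TD>t)|=O_p(n^{-1/2}).$$
Integration over $t=\sigma V$ gives $|\mathbb P_nK(b^TD/\sigma)-A_\sigma(b)|\le\delta_n$ for all $b$ and $\sigma$.

### A.2 Proof of Theorem 1

*Part (a).* For a unit vector $b$, the inequality $L_\sigma(\widetilde\xi_\sigma)\ge L_\sigma(b)$ gives $A_\sigma(\widetilde\xi_\sigma)\ge A_\sigma(b)-2\delta_n$. Also, $1-K(t)\ge(1-\kappa)I(t\le0)$. Hence
$$(1-\kappa)\{1-A(\widetilde\beta_\sigma)\}\le1-A_\sigma(b)+2\delta_n. \tag{A.1}$$
Fatou's lemma gives $\liminf_{\sigma\to0}A_\sigma(b)\ge A(b)$. Take $A(b)$ arbitrarily close to $A^*$.

*Part (b): construction.* Put $p_1=a+q-1$, $p_2=1-q$ and $p_3=1-a$. These numbers are positive and sum to one. Let $\varepsilon>0$ be small.

A case is centered at $(1,0)$, $(0,\varepsilon)$ or $(0,-1)$, with probabilities $p_1,p_2,p_3$. A control is centered at $(0,0)$ or $(1,-2)$, with probabilities $1-\varepsilon$ and $\varepsilon$. Add independent $N(0,\varepsilon^4/2)$ noise to the second coordinate of each subject. Then $D$ equals $(0,\varepsilon^2U)$, with $U$ standard normal, plus one of the following centers.

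| Type | Center | Probability |
|---|---|---|
| 1 | $(1,0)$ | $(1-\varepsilon)p_1$ |
| 2 | $(0,\varepsilon)$ | $(1-\varepsilon)p_2$ |
| 3 | $(0,-1)$ | $(1-\varepsilon)p_3$ |
| Rare | $(0,2),\ (-1,2+\varepsilon),\ (-1,1)$ | $\varepsilon p_1,\ \varepsilon p_2,\ \varepsilon p_3$ |

In the rest of this proof, $o(1)$ refers to $\varepsilon\to0$.

*Verification of the assumptions.* Let $T(t)=A\{(t,1)\}$, $\mu_2=2+\varepsilon$ and $\mu_3=1$. With $\Phi$ the standard normal distribution function,
$$T'(t)=\varepsilon^{-2}\Phi'(t/\varepsilon^2)\Big[(1-\varepsilon)p_1-\varepsilon\sum_{j=2}^3p_j\exp\Big\{\frac{2\mu_jt-\mu_j^2}{2\varepsilon^4}\Big\}\Big].$$
The bracket has a negative derivative and decreases from a positive limit to $-\infty$. Thus $T$ has a single critical point $t_0$, which is a maximum with $T''(t_0)<0$. The formula also shows that $t_0\to1/2$, and hence $T(t_0)\to p_1+p_2=a$.

If $b_2\le0$, type 2 pairs are misranked unless $U<-1/\varepsilon$. Therefore
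$$\sup_{b_2\le0}A(b)\le q+o(1). \tag{A.2}$$
For small $\varepsilon$, the unit vector $\beta_0\propto(t_0,1)$ is thus a unique and well-separated global maximizer, with $\beta_{0,2}>1/2$. This gives Assumption 1 and, since $\delta_n=o_p(1)$, the consistency of $\widehat\beta$.

There is no other local maximizer. On $b_2<0$, the function $A(b)=1-A(-b)$ has a minimum as its only critical point. At $\pm e_1$, breaking the ties in either direction increases $A$ by a jump.

Assumption 2 is immediate. Near $\beta_0$, $\tau$ is a finite linear combination of functions $\Phi\{\pm\sqrt2\,b^T(x-\mu)/(\varepsilon^2b_2)\}$, where $\mu$ is a center. Its derivatives up to order three are bounded by $C(1+\|x\|)^3$, which is integrable. Moreover, $\nabla^2A(\beta_0)=T''(t_0)zz^T$, where $z$, the gradient of $b_1/b_2$ at $\beta_0$, is nonzero and orthogonal to $\beta_0$. Assumption 3 follows.

*Location of the smoothed maximizer.* Write $J(u)=\mathrm EK(u^TD)$, so that $A_\sigma(b)=J(b/\sigma)$. Define
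$$h^*=p_1+\kappa p_2+p_3,\qquad h_0=\max\{a,\ p_1+\kappa(p_2+p_3)\}.$$
Then $h_0<h^*$, because $\kappa<1$ and $h^*=q+\kappa(1-q)>a$.

Outside an event of probability $o(1)$, the pair is not rare and $|\varepsilon^2U|\le\varepsilon/2$. Bounding the type 1 contribution by $p_1$ gives the following estimates, each uniform in $u$.

- If $u_2\ge\varepsilon^{-1/2}$, type 3 contributes $o(1)$, so $J(u)\le a+o(1)$.
- If $0\le u_2<\varepsilon^{-1/2}$, types 2 and 3 each receive credit at most $\kappa+o(1)$, so $J(u)\le p_1+\kappa(p_2+p_3)+o(1)$.
- If $u_2\le-\varepsilon^{-2}$, type 2 contributes $o(1)$, so $J(u)\le q+o(1)$.

On the other hand, let $u_2=-\varepsilon^{-1/2}$ and $u_1\ge\varepsilon^{-1/2}$. The three main types then receive credits tending to $1$, $\kappa$ and $1$, so $J(u)\ge h^*-o(1)$. For each $\sigma\le\bar\sigma:=(\varepsilon/2)^{1/2}$, some unit vector $b$ has $b/\sigma$ of this form.

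Fix any $h\in(h_0,h^*)$, and then fix $\varepsilon$ small enough. With probability tending to one, $\max L_\sigma>h$ for all $\sigma\le\bar\sigma$, and
$$L_\sigma(b)>h\ \Longrightarrow\ -\sigma\varepsilon^{-2}<b_2<0\qquad\text{for all }b\text{ and all }\sigma>0. \tag{A.3}$$
Finally, $L_\sigma(\widetilde\xi_\sigma)\ge0$ implies $\|\widetilde\xi_\sigma\|\ge1-w^{-1/2}$. Together with (A.2) and (A.3), this proves (2.2). □

### A.3 Proof of Theorem 2

Let $E_j=\{D_1=\cdots=D_{j-1}=0,\ D_j\ne0\}$. These events partition $\{D\ne0\}$. If $D_j\neq0$, at least one of $X_j^+$ and $X_j^-$ differs from $l_j$. Hence, conditionally on $V$ and the other biomarkers of both subjects, every interval $\mathcal I$ satisfies
$$\Pr(D_j\in\mathcal I\setminus\{0\}\mid\cdot)\le2B|\mathcal I|. \tag{A.4}$$

The function $A$ is lower semicontinuous, so $A^*$ is also its supremum over vectors with no zero coordinate. Take such a $b$. After relabeling biomarkers and changing signs, assume $b_1\ge\cdots\ge b_d>0$. Put $s=\sigma^{1/d}$, and let $b'$ be the positive unit vector with
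$$b'_{j+1}/b'_j=\max(b_{j+1}/b_j,\ s),\qquad j<d.$$
For $i>j$, the ratios $b_i/b_j$ and $b_i'/b_j'$ are either equal or both in $[0,s]$. Also, $b_d'\ge d^{-1/2}s^{d-1}$, so $\sigma/b_j'\le d^{1/2}s$.

On $E_j$, the indicators $I(b^TD>0)$ and $I(b'^TD>\sigma V)$ can therefore differ only if $D_j$ lies in an interval determined by $V,D_{j+1},\dots,D_d$, of length at most $s(\sum_{i>j}|D_i|+d^{1/2}|V|)$. By (A.4), $A_\sigma(b')\ge A(b)-Cs$, with $C$ independent of $b$. Apply (A.1) to $b'$ with $\kappa=0$, and take the supremum over $b$. □

The claim in Section 4 follows similarly. Order $|b_1|\ge\cdots\ge|b_d|$ and put $S_j=\sum_{i>j}|D_i|$. On $E_j$ with $b_j\ne0$, the inequality $|b^TD|\le t\sum_i|b_iD_i|$ with $t\le1/2$ forces $|D_j|\le3S_j$. It therefore confines $D_j$ to an interval of length $8tS_j$. By (A.4), the inequality holds with $\sum_i|b_iD_i|>0$ with probability at most $Ct$. This bound is trivial for $t>1/2$. Set $t=\sigma|V|$ and integrate.

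### A.4 Proof of Theorem 3

Subtract $l_j$ from $X_j$, so that an undetected value is zero. Let $\succ$ denote lexicographic order. For $\sigma\ge0$, define
$$R_\sigma(b)=\Pr(D\succ0)-\Pr(b^TD>\sigma V,\ D\ne0).$$
Let $\widehat R_\sigma$ be its empirical version, with $V$ integrated out. Then $\widehat\beta$ minimizes $\widehat R_0$ on the sphere, and $\widetilde\xi_\sigma$ minimizes $\widehat R_\sigma(b)+w(\|b\|-1)^2$.

Set $b_{d+1}=\sigma$ and $D_{d+1}=-V$. If $b_1,\dots,b_d>0$, put $r_j=b_{j+1}/b_j$ and $M(b,\sigma)=\min(1,\max_{j\le d}r_j)$. Otherwise put $M(b,\sigma)=1$.

*Step 1: the likelihood ratio follows the lexicographic order.* Write $\mathrm E_0$ for expectation under the control distribution. The latent likelihood ratio is $\lambda_1(Z_1)$, where $\lambda_1(z)=e^{\Delta z-\Delta^2/2}$. Define
$$\lambda_j(z)=\mathrm E_0\{\lambda_1(Z_1)\mid Z_i\le l_i\text{ for }i<j,\ Z_j=z\}.$$
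By the Markov property, the observed likelihood ratio is $\Lambda(x)=\lambda_j(l_j+x_j)$ when $x_j$ is the first nonzero coordinate of $x$.

Furthermore, $\lambda_{j+1}(z)$ is the mean of $\lambda_j(t)$ under a density on $(-\infty,l_j]$ proportional to $\nu_j(t)\exp\{\phi tz/(1-\phi^2)\}$, where $\nu_j>0$ does not depend on $z$. Its derivative in $z$ is a positive multiple of the covariance of $t$ and $\lambda_j(t)$. By induction, every $\lambda_j$ is strictly increasing, and $\lambda_{j+1}(z)<\lambda_j(l_j)$ for all $z$. Likewise, $\Lambda(0)<\lambda_d(l_d)$. Thus, for independent controls $X$ and $X'$, the relation $X\succ X'$ implies $\Lambda(X)>\Lambda(X')$ almost surely.

*Step 2: a global lower bound.* Let $\psi(x)=\Pr(b^Tx>\sigma V)$. Changing measure, and exchanging $X$ and $X'$ on $\{X'\succ X\}$, gives
$$R_\sigma(b)=\mathrm E_0\Big(I(X\succ X')\big[\Lambda(X)\{1-\psi(X-X')\}-\Lambda(X')\psi(X'-X)\big]\Big).$$
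We have $\psi(-x)\le1-\psi(x)$, by the condition on $K$ if $\sigma>0$ and directly if $\sigma=0$. Consequently,
$$R_\sigma(b)\ge\mathrm E_0\big[\{\Lambda(X)-\Lambda(X')\}\,I\{X\succ X',\ b^T(X-X')\le\sigma V\}\big]. \tag{A.5}$$

Since $K(0)\le1/2$, there is $v_0\in(0,1]$ with $\Pr(V\ge v_0)\ge1/4$. Also, under the control distribution, the event that $X=xe_j$ for some $x\in(0,t]$ has probability at least $ct$ for $t\le1$. Restrict (A.5) to $V\ge v_0$ and one of the following events.

- If $b_j\le0$, use $X=xe_j$ with $0<x\le1$, and $X'=0$.
- If all coefficients are positive and $j<d$, use $X=xe_j$ with $0<x\le\min(r_j,1)$, and $X'=x'e_{j+1}$ with $1\le x'\le2$.
- If all coefficients are positive and $j=d$, use $X=xe_d$ with $0<x\le v_0\min(r_d,1)$, and $X'=0$.

On each event the indicator in (A.5) is one, and Step 1 bounds the likelihood ratio difference away from zero. Therefore
$$R_\sigma(b)\ge cM(b,\sigma)\qquad\text{for all }b\text{ and }\sigma\ge0. \tag{A.6}$$

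*Step 3: a local expansion.* Suppose that $M<1$. On $E_j$,
$$b^TD-\sigma V=b_j(D_j+r_jW_j),\qquad W_j=\sum_{i=j+1}^{d+1}(r_{j+1}\cdots r_{i-1})D_i,$$
where an empty product is one. Hence
$$R_\sigma(b)=\sum_{j=1}^d\big\{\Pr(E_j,\ 0<D_j\le-r_jW_j)-\Pr(E_j,\ -r_jW_j<D_j<0)\big\}.$$

Condition on $V$ and on all latent coordinates of both subjects except the $j$th. The two remaining coordinates are independent normal variables with a fixed positive variance. Thus $D_j$ has a conditional density $\pi_j$ on $\mathbb R\setminus\{0\}$ that is bounded by a constant and has one-sided limits at zero.

As $M\to0$, we have $W_j\to D_{j+1}$, and $|W_j|\le\sum_{i=j+1}^{d+1}|D_i|$, which is integrable. By dominated convergence, the $j$th summand is $r_j\{\gamma_j+o(1)\}$, where
$$\gamma_j=\mathrm E\Big[I(D_1=\cdots=D_{j-1}=0)\big\{\pi_j(0+)(-D_{j+1})_+-\pi_j(0-)(D_{j+1})_+\big\}\Big]. \tag{A.7}$$
Taking all other ratios to be $o(r_j)$ in (A.6) shows that $\gamma_j>0$. Therefore
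$$R_\sigma(b)=\{1+o(1)\}\sum_{j=1}^d\gamma_jr_j\qquad\text{as }M(b,\sigma)\to0. \tag{A.8}$$
In particular, $\inf_bR_0(b)=0$, so $R_0(b)=A^*-A(b)$.

*Step 4: sampling error.* If $M(b,\sigma)\le t<1$, the function $I(D\succ0)-I(b^TD>\sigma V,\ D\ne0)$ vanishes outside
$$\bigcup_{j\le d}\Big\{0<|D_j|\le t\sum_{i=j+1}^{d+1}|D_i|\Big\}.$$
By (A.4), this event has probability at most $Ct$. The functions form a VC-subgraph class. Lemma 1 gives, conditionally on the disease statuses,
$$\mathrm E\sup_{M\le t}|\widehat R_\sigma(b)-R_\sigma(b)|\le C(t/m)^{1/2}.$$
For $t\ge1$, the same bound follows with envelope one.

Summing over the shells $2^i\le mM+1<2^{i+1}$ shows that
$$Q_n=\sup_{b,\sigma}\frac{m|\widehat R_\sigma(b)-R_\sigma(b)|}{(mM+1)^{3/4}}$$
has conditional mean at most $C\sum_{i\ge0}2^{-i/4}$. Since $Q_nx^{3/4}\le\zeta x+\zeta^{-3}Q_n^4$, every fixed $\zeta>0$ satisfies
$$|\widehat R_\sigma(b)-R_\sigma(b)|\le\zeta M(b,\sigma)+O_p(n^{-1})\qquad\text{uniformly in }b\text{ and }\sigma\ge0. \tag{A.9}$$

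*Step 5: the estimators.* For sufficiently small $t>0$, the vector $(1,t,\dots,t^{d-1})$ orders the finite sample lexicographically. Hence $\widehat R_0(\widehat\beta)\le0$. Equations (A.6) and (A.9) give $M(\widehat\beta,0)=O_p(n^{-1})$. Together with (A.8), this proves (a).

Let $b^\circ$ be the positive unit vector with $r_j=\Gamma\sigma^{1/d}/\gamma_j$ for $j<d$. Since $\prod_{j\le d}r_j=\sigma/b_1^\circ$ and $b_1^\circ\to1$, equation (A.8) gives $R_\sigma(b^\circ)=\{d\Gamma+o(1)\}\sigma^{1/d}$. Comparing $\widetilde\xi_\sigma$ with $b^\circ$ and using (A.9), we obtain
$$R_\sigma(\widetilde\xi_\sigma)+w(\|\widetilde\xi_\sigma\|-1)^2\le\{d\Gamma+C\zeta+o(1)\}\sigma^{1/d}+\zeta M(\widetilde\xi_\sigma,\sigma)+O_p(n^{-1}). \tag{A.10}$$
With $\zeta$ small, (A.6) then yields
$$M(\widetilde\xi_\sigma,\sigma)+(\|\widetilde\xi_\sigma\|-1)^2\le C\sigma^{1/d}+O_p(n^{-1}). \tag{A.11}$$
Thus $\widetilde\xi_\sigma\to e_1$ in probability, and $\|\widetilde\beta_\sigma-\widehat\beta\|=O_p(\sigma^{1/d}+n^{-1})$. This proves sufficiency in (c).

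Now suppose that $n^d\sigma\to\infty$, and put $s_j=\gamma_jr_j(\widetilde\xi_\sigma)/(\Gamma\sigma^{1/d})$. Because $\zeta$ is arbitrary, (A.8), (A.10) and (A.11) give
$$\sum_{j=1}^ds_j\le d+o_p(1),\qquad\prod_{j=1}^ds_j=1/\widetilde\xi_{\sigma,1}=1+o_p(1).$$
Compactness and the equality case of the arithmetic-geometric mean inequality imply $s_j\to1$ in probability for every $j$. Part (b) follows from (a), from $\|\widetilde\beta_\sigma-e_1\|=\{1+o_p(1)\}r_1$, and from (A.8) at bandwidth zero.

Finally, if $\sigma\ne o(n^{-d/2})$, then $\sigma\ge cn^{-d/2}$ along a subsequence. Part (b) applies along that subsequence and proves necessity in (c). □

### A.5 Proof of Proposition 1

We use the distribution and notation of Section A.2, with $\kappa=1/2$. Constants in $O(\cdot)$ do not depend on $\varepsilon$, $n$ or the stage.

*Step 1: the initial value.* The logistic estimate converges to the minimizer of the population logistic risk. This minimizer exists uniquely, because both classes have full support on the two lines $X_1=0,1$. Write its linear predictor as $\theta_0+\theta_1X_1-\theta_2X_2$, and let $\ell(t)=\log(1+e^{-t})$. By Jensen's inequality, the risk is at least
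$$\rho\{p_1\ell(\theta_0+\theta_1)+p_2\ell(\theta_0-\varepsilon\theta_2)+p_3\ell(\theta_0+\theta_2)\}+(1-\rho)\{(1-\varepsilon)\ell(-\theta_0)+\varepsilon\ell(-\theta_0-\theta_1-2\theta_2)\}.$$
Put $\ell_0=\min_t\{\rho p_2\ell(t)+(1-\rho)\ell(-t)\}$ and $\lambda=\log(1/\varepsilon)$. The choice $\theta_1=\theta_2=\lambda$ shows that the minimal risk is at most $\ell_0+O(\varepsilon\lambda)$.

If $\theta_2<0$ and $\varepsilon p_2\le p_3$, convexity bounds the sum of the second and third terms below by $\rho(p_2+p_3)\ell(\theta_0)$. The risk would then exceed $\ell_0$ by a constant. Hence $\theta_2\ge0$ for small $\varepsilon$.

The second and fourth terms now force $\theta_0=O(1)$, and their sum is at least $(1-\varepsilon)\ell_0$. The other three terms are therefore $O(\varepsilon\lambda)$. It follows that $\theta_1,\theta_2\to\infty$ and that both are $O(\lambda)$. The two slope score equations reduce to
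$$\rho p_1e^{-\theta_0-\theta_1}\sim(1-\rho)\varepsilon,\qquad \rho p_3e^{-\theta_0-\theta_2}\sim\Big\{\frac{\rho p_2}{1+e^{\theta_0}}+2(1-\rho)\Big\}\varepsilon.$$
Thus $\theta_j=\lambda+O(1)$ for $j=1,2$, and the normalized slope tends to $(1,-1)/\sqrt2$ as $\varepsilon\to0$.

*Step 2: the output of an inner loop.* In (3.1), $y_i\in\partial G_\sigma(b^i)\cap\partial F_\sigma(b^{i+1})$. Hence
$$L_\sigma(b^{i+1})-L_\sigma(b^i)\ge F_\sigma(b^i)-F_\sigma(b^{i+1})-y_i^T(b^i-b^{i+1})\ge w\|b^{i+1}-b^i\|^2. \tag{A.12}$$
The iterates are bounded and their increments vanish. At an accumulation point $b$, the functions $F_\sigma$ and $G_\sigma$ therefore share a subgradient, and $L_\sigma(b)\ge L_\sigma(b^0)$.

Both $f_\sigma$ and $g_\sigma$ have their only kink at zero. Thus, if $b\neq0$, then $\sigma\nabla L_\sigma(b)=\mathbb P_n\{\omega_DD\,I(b^TD=0)\}$ for some weights $|\omega_D|\le1$. Almost surely, no $b$ with $b_2\ne0$ is orthogonal to two observed differences. For such a $b$,
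$$b^T\nabla L_\sigma(b)=0,\qquad\sigma\|\nabla L_\sigma(b)\|\le\frac{2\max_i\|X_i\|}{N_1N_0}. \tag{A.13}$$

The functions $k(t)$ and $tk(t)$ have bounded variation. Lemma 1, applied to $I(u^TD>t)$ and $D_jI(u^TD>t)$, shows that the empirical versions of $J(u)$, $\nabla J(u)$ and $u^T\nabla J(u)$ converge uniformly in $u$. We work on an event of probability tending to one on which their errors, and the last bound in (A.13), are at most $\varepsilon^3$.

*Step 3: induction over bandwidths.* Choose $h\in(h_0,h^*)$ with $h^*-h<\min_jp_j/8$. Write $u=b/\sigma=(u_1,-v)$. For $0<v\le2/\varepsilon$,
$$J(u)=p_1K(u_1)+p_2K(-\varepsilon v)+p_3K(v)+O(\varepsilon), \tag{A.14}$$
whereas $J(u)\le q+o(1)$ for $v>2/\varepsilon$. By Step 1, the initial value has $u_1,v\in[1,1/\sigma_0]$ with probability tending to one. Its objective is then $h^*-O(\varepsilon)>h$.

Suppose that the output $b$ at a bandwidth $\sigma\le1/8$ satisfies $L_\sigma(b)>h$. We show that $v<2$ and $L_{\alpha\sigma}(b)>h$. For small $\varepsilon$, (A.3), (A.14) and the choice of $h$ imply
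$$u_1\ge1/2,\qquad0<v\le1/(2\varepsilon),\qquad\big|\|b\|-1\big|\le1/4.$$
The vector $z=(v/u_1,1)$ is orthogonal to $b$, and $\|z\|\le1+1/\varepsilon$. By (A.13),
$$\mathrm E\{z^TD\,k(u^TD)\}=O(\varepsilon^2). \tag{A.15}$$

Type 1 contributes at least $-O(\varepsilon^2)$ to the left side, and type 2 contributes at least $p_2\varepsilon/2-O(\varepsilon^2)$. If $v\ge2$, every other type has $|u^TD|\ge1$ unless $|U|>\varepsilon^{-2}/2$, so its contribution is exponentially small. This contradicts (A.15). Hence $v<2$.

It follows that $|b_2|\le1/4$, $b_1\ge1/2$, $u_1\ge4$ and $\|z\|\le2$. The type 1 contribution is now exponentially small, and the left side of (A.15) equals $-p_3k(v)+O(\varepsilon)$. Thus $k(v)=O(\varepsilon)$, that is, $v\ge1-O(\varepsilon)$.

The same decomposition gives $u^T\nabla J(u)=O(\varepsilon)$. The first identity in (A.13) then yields $2w(\|b\|-1)\|b\|=O(\varepsilon)$. Applying (A.14) at $u/\alpha$ shows that $L_{\alpha\sigma}(b)\ge h^*-O(\varepsilon)>h$. The next inner loop cannot decrease this value, which completes the induction. The AUC bound follows from (A.2). □

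### A.6 Proof of Proposition 2

We use the notation of Section A.4. All bounds below hold with probability tending to one.

By (A.8), (A.9) and (A.11), the value of $\widehat R_\sigma(b)+w(\|b\|-1)^2$ at $b^0=\widetilde\xi_{\sigma/\alpha}$ is at most $C\sigma^{1/d}$. By (A.6) and (A.9), its infimum is at least $-O_p(n^{-1})$. The total increase of $L_\sigma$ is therefore at most $C\sigma^{1/d}$. The same bounds place all iterates, and $\widetilde\xi_\sigma$, in the ball $\mathcal B=\{\|b-e_1\|\le1/4\}$.

For $b\in\mathcal B$, write $r(b)=b_2/b_1$ and
$$\mathcal S_b=\{D_3=\cdots=D_d=0,\ 1\le D_2\le2,\ 0<b^TD<\sigma\}.$$
On the event that exactly the first two biomarkers are detected in both subjects, $(D_1,D_2)$ has a subdensity bounded below on compact sets. Thus $\Pr(\mathcal S_b)\ge2c\sigma$ uniformly on $\mathcal B$. Lemma 1 and $n^{1/2}\sigma\to\infty$ give $\mathbb P_nI(\mathcal S_b)\ge c\sigma$, also uniformly.

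For any vector $z$, on $\mathcal S_b$ we have $z^TD=\{z_2-r(b)z_1\}D_2+z_1b^TD/b_1$. Hence
$$\{z_2-r(b)z_1\}^2\le2(z^TD)^2+4\sigma^2z_1^2.$$
Since $f_\sigma''=\sigma^{-2}$ on $(0,\sigma)$, the second derivative of $F_\sigma$ in direction $z$, wherever it exists, is at least
$$\sigma^{-2}\mathbb P_n\{(z^TD)^2I(\mathcal S_b)\}+2w\|z\|^2\ge c\sigma^{-1}\{z_2-r(b)z_1\}^2.$$

Take $z=b^i-b^{i+1}$. Along the segment between these iterates,
$$z_2-r(b)z_1=\frac{b_1^ib_1^{i+1}}{b_1}\{r(b^i)-r(b^{i+1})\}.$$
Integrate twice along the segment, noting that kinks of $F_\sigma$ contribute nonnegatively. The first inequality in (A.12) gives
$$L_\sigma(b^{i+1})-L_\sigma(b^i)\ge c\sigma^{-1}\{r(b^{i+1})-r(b^i)\}^2.$$
Summing and applying the Cauchy–Schwarz inequality yields
$$|r(b^i)-r(b^0)|^2\le Ci\,\sigma^{1+1/d}.$$

By Step 5 of Section A.4,
$$r(b^0)-r(\widetilde\xi_\sigma)=\{(\alpha^{-1/d}-1)\Gamma/\gamma_1+o_p(1)\}\sigma^{1/d}.$$
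If $i\le c\sigma^{-(d-1)/d}$ with $c$ small enough, at least half of this gap remains. Since $r$ is Lipschitz on $\mathcal B$, the proposition follows. □
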